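# Exact Clustering of Stable Gaussian Autoregressive Time Series via Cut Cross-Predictability

Claude

*Autonomous unpublished manuscript*

## Abstract

We cluster $d$ time series of length $T$ drawn from a stationary Gaussian vector autoregression with a block diagonal transition matrix. We assume that this matrix has spectral norm at most a constant below one, and that the noise and state covariances are well conditioned. The blocks may be dense, and the noise may be correlated across clusters. Suppose that each cluster has at most $m$ members, with $m$ known, and that every split of a cluster severs coefficients whose squares sum to at least $\theta^2$.

We give a randomized polynomial-time algorithm that recovers all clusters exactly, with probability at least $1-1/d$, once $T\gtrsim m\theta^{-2}\log^2 m\,\log^4(d/\theta)$. An estimator based on exhaustive search needs only $T\gtrsim\theta^{-2}(m\sqrt{\log d}+\log d)$. This order is minimax optimal when $m\le d^{1-\epsilon}$ and $\theta$ is below a constant.

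The earlier guarantee of Hong, Gu and Whitehouse excludes false connections but does not determine the clusters. Under the same conditioning, and with a cluster of size $m$, it requires $T\gtrsim m^2\log d$ and cross-cluster covariances of order at most $1/m$.

## 1 INTRODUCTION

Sensor networks and markets produce many more time series than observations per series. A natural way to organize such data is to group the series that help to forecast one another. Hong, Gu and Whitehouse [9] called this similarity *cross-predictability* and modeled it by a vector autoregression (VAR) with a block diagonal transition matrix. Their Theorem 4.3 shows that, under an inradius condition, every row of a regularized Dantzig selector is nonzero and supported in the correct cluster.

Three questions remain. First, a matrix with no false entries need not connect the clusters: a diagonal estimate can satisfy the conclusion. Second, the inradius condition allows only weak correlation between large clusters, although separate systems often receive correlated shocks. Third, the theorem does not say how many observations are necessary.

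In this paper we address all three for stable, well-conditioned Gaussian models. We measure the signal by *cut cross-predictability*, the smallest sum of squared coefficients that must be deleted to split a cluster. If it is at least $\theta^2$ and the cluster sizes are at most a known $m$, then order $m/\theta^2$ observations are necessary (for small $\theta$) and sufficient, up to logarithmic factors. Sufficiency holds in polynomial time, without knowledge of the number of clusters and without a smallness condition on the correlation between them. For unrestricted computation we also determine the logarithmic factors when $m\le d^{1-\epsilon}$.

At this sample size, each coefficient joining two halves of a cluster can be far below the noise level. Such coefficients must be pooled over groups of series, and the right groups are unknown. Meanwhile, a series from another cluster can appear predictive because it is correlated with an omitted regressor. Our algorithm therefore tolerates mistakes. It maintains a forest on the series and rebuilds it in a way that halves the expected number of errors.

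**Notations** We write $[d]=\{1,\dots,d\}$. For a matrix $M$, $M_{IJ}$ is the submatrix with rows $I$ and columns $J$, and $*$ stands for all indices. The spectral norm is $\|M\|_2$, the Frobenius norm is $\|M\|_F$, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product. Lipschitz constants refer to Euclidean and Frobenius norms. For an array $x$, $x(E)$ is its sum over the index set $E$. Positive constants $c,C,C_0,\dots$, and those implicit in $\gtrsim$, depend only on $\alpha$ and $\kappa$ in (3.2). Unnumbered constants may change between lines.

## 2 RELATED WORK

We review the closest statistical guarantees and then the ideas that we borrow.

**Estimation and Clustering in VAR Models** The closest work is [9], whose estimator builds on Han, Lu and Liu [8]. Basu and Michailidis [1] analyze the Lasso. Clusters can be read from such estimates when the connecting coefficients exceed the entrywise error. We impose no lower bound on individual coefficients.

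Guðmundsson and Brownlees [7] study transition matrices generated by a stochastic block model. In that setting, Martin et al. [14] recently proved exact recovery by spectral clustering when $T$ is at least of order $d^2\log^2d$. Their model allows edges between communities, whereas ours allows arbitrary deterministic blocks and $T\ll d$. Pathak et al. [17] group series by their univariate parameters and analyze an independent-sample surrogate.

**Blocks in Graphical Models** For independent samples, Devijver and Gallopin [5] select block diagonal covariance matrices, and Neykov, Lu and Liu [16] test connectivity. Different components are independent in those problems. Our clusters are generally dependent, and neither the covariance matrix nor its inverse need be block diagonal.

**Cuts, Trees and Bias Removal** Chen, Suh and Goldsmith [3] relate exact recovery from pairwise measurements to minimum cuts. We use the cut counting bound of Karger and Stein [12] and the tree packing theorem [15, 20]. From Karger [11] we take the idea that a tree drawn from a packing crosses a light cut only a few times. Our regressor selection follows the usual analysis of greedy methods [18]. Our bias removal combines Besag's coding device [2] with the imaginary noise used in measurement error models [19]. The lower bound uses the second moment method [10].

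## 3 METHODOLOGY

### 3.1 The VAR Model

We observe $X_1,\dots,X_T\in\mathbb R^d$ from the stationary process
$$X_{t+1}=AX_t+Z_t,\qquad Z_t\overset{\text{i.i.d.}}{\sim}N(0,\Psi).\tag{3.1}$$
Its covariance satisfies $\Sigma=A\Sigma A^\top+\Psi$. For known constants $0<\alpha<1<\kappa$, we assume
$$\|A\|_2\le\alpha,\qquad \kappa^{-1}\mathrm I\preceq\Psi\preceq\Sigma\preceq\kappa\mathrm I.\tag{3.2}$$
The matrices $A$ and $\Psi$ are unknown, and $\Psi$ has no further structure. Throughout, $2\le m\le d$ and $0<\theta\le1$.

We call $j$ stretches of the trajectory *separated* if at least $\lceil\log(2\kappa jd^2)/\log(1/\alpha)\rceil$ steps pass between the end of each and the start of the next. Separated stretches are nearly independent (Lemma A.1).

### 3.2 The Proposed Clustering Algorithm

For a sufficiently large $C_0$, set
$$L=\lceil\log_2m\rceil,\qquad \tau=\frac{\theta^2}{10^5\kappa^4mL^2},\qquad q=\lceil4\kappa^6\log(1/\tau)\rceil,$$
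$$R=\lceil\log_2(4d^2)\rceil,\qquad n=\lceil C_0\tau^{-1}\log(d/\theta)\rceil.$$
Extract $2nR(q+1)$ separated pairs $(X,Y)=(X_t,X_{t+1})$, and divide them into *batches* of $2n$ pairs.

For $I,V\subseteq[d]$, let $M(I,V)$ be the population coefficient matrix in the regression of $Y_I$ on $X_V$, padded with zeros to size $|I|\times d$. Let $\hat M^1,\hat M^2$ be its least squares estimates from the two halves of a batch. For $J\subseteq[d]$, define
$$b(I,J\mid V)=\|M(I,V)_{*J}\|_F^2,\qquad \hat b(I,J\mid V)=\big(\langle\hat M^1_{*J},\hat M^2_{*J}\rangle-\tau(|I|+|J|)\big)_+.$$

Given a forest on $[d]$, list the vertices of each tree in depth-first preorder. For $\ell=0,\dots,L$, cut each list into consecutive groups of $2^\ell$ vertices, allowing the last group to be shorter. These groups are the *cells* of level $\ell$. A cell of positive level is the union of at most two *children* from the level below. The *forest polytope* is the convex hull of the edge indicator vectors of all forests on $[d]$.

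**Algorithm 1: Clustering by Forest Refinement**

*Input:* the trajectory, $m$ and $\theta$. Start from the forest with no edges, and repeat the following steps $R$ times.

1. **Select regressors.** Form the cells and set $U_I=I$ for each cell $I$. Repeat the following $q$ times, each time with one fresh batch. For each cell $I$, choose disjoint cells $J$, of any levels and of total size at most $m$, that maximize
$$\sum_J\hat b(I,J\setminus U_I\mid U_I\cup J),$$
and add them to $U_I$.
2. **Estimate capacities.** Let $V_I$ be the union of $U_{I'}$ over $I'=I$ and all ancestors $I'$ of $I$. On a fresh batch, compute $\hat c(I,J)=\hat b(I,J\mid V_I)$ for all cells $I,J$ of equal level.
3. **Solve a linear program.** Over $x^\ell_{ij}\ge0$, with $i\ne j$ and $0\le\ell\le L$, maximize the sum of all variables subject to:
   - (i) the vector $y_{\{i,j\}}=\sum_\ell(x^\ell_{ij}+x^\ell_{ji})$ lies in the forest polytope;
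   - (ii) $x^\ell(I\times J)\le32\,\hat c(I,J)/\theta^2$ for all cells $I,J$ of level $\ell$;
   - (iii) $x^\ell(I\times[d])+x^\ell([d]\times I)\le512\,\tau m/\theta^2$ for all cells $I$ of level $\ell\ge1$.
4. **Round.** Write $y$ as a convex combination of forests, and draw the next forest from this combination.

*Output:* the vertex sets of the trees in the last forest.

The maximization in Step 1 is a knapsack problem on nested sets with integer budget $m$, which dynamic programming solves. Steps 3 and 4 take polynomial time by the equivalence of optimization and separation and the algorithmic Carathéodory theorem [6].

### 3.3 A Rate-Optimal Estimator

For this estimator, put $n=\lfloor T/20\rfloor$. Take five separated stretches, the first four of length $2n+1$ and the last of length $n+1$. Lemma C.1 constructs a map $\Phi_p$ that estimates the transition matrix of a $p$-dimensional VAR from two stretches, with almost no bias.

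For a partition $\mathcal P$ of $[d]$, let $M^1_{\mathcal P}$ be the block diagonal matrix obtained by applying $\Phi_{|B|}$ to the coordinates in each block $B$, using stretches 1 and 2. Define $M^2_{\mathcal P}$ in the same way from stretches 3 and 4. On stretch 5, compute
$$\hat{\mathcal L}(\mathcal P)=\frac1n\sum_t\langle X_{t+1}-M^1_{\mathcal P}X_t,\;X_{t+1}-M^2_{\mathcal P}X_t\rangle.$$
The estimator is
$$\hat{\mathcal P}\in\arg\min\big\{\hat{\mathcal L}(\mathcal P)-\lambda|\mathcal P|:\ \text{all blocks of }\mathcal P\text{ have size at most }m\big\}.\tag{3.3}$$

### 3.4 Discussion

Constraint (iii) is what lets Algorithm 1 recover from mistakes. A cell that mixes clusters can have misleading capacities, and (iii) limits its influence. Correct cells lose little, because a coarse level only has to carry weight that was too faint to detect one level below.

In (3.3), an ordinary squared prediction error would include an estimation variance of order $m^2/T$ per block, which can exceed $\theta^2$. Multiplying residuals from two independent fits removes this term from the mean. The squared bias remains, which is why we need $\Phi_p$.

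## 4 MAIN RESULTS

We define the model class and then state the guarantees.

### 4.1 Preliminaries

Let $A$ be block diagonal with respect to an unknown partition $\mathcal P^*$ of $[d]$ into $k$ clusters.

**Definition 4.1** (Cut Cross-Predictability)**.** *For a nonempty proper subset $S$ of a cluster $\mathcal C$, let*
$$w(S)=\sum_{i\in S,\;j\in\mathcal C\setminus S}(A_{ij}^2+A_{ji}^2).$$
*The class $\mathcal M(d,m,\theta)$ consists of the models (3.1)–(3.2) in which every cluster has at most $m$ members and $w(S)\ge\theta^2$ for every such $S$.*

Singleton clusters are allowed. In this class, the clusters are the connected components of the graph of $A$. If some $w(S)$ were zero, $A$ would also be block diagonal for a finer partition, and $\mathcal P^*$ would not be identifiable.

**Definition 4.2** (Exact Recovery)**.** *A procedure achieves exact recovery if its output equals $\mathcal P^*$.*

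### 4.2 Theoretical Guarantees

**Theorem 4.3.** *For every model in $\mathcal M(d,m,\theta)$, if*
$$T\ge C_1\,\frac{m}{\theta^2}\,\log^2m\,\log^4(d/\theta),\tag{4.1}$$
*then the polynomial-time Algorithm 1 achieves exact recovery with probability at least $1-1/d$.*

**Theorem 4.4.** *For every model in $\mathcal M(d,m,\theta)$ and every $\lambda$ with*
$$C_2\,\frac{m\sqrt{\log d}+\log d}{T}\le\lambda\le\frac{\theta^2}{6\kappa},\tag{4.2}$$
*the estimator (3.3) achieves exact recovery with probability at least $1-1/d$. The range is nonempty when $T\ge6\kappa C_2\,\theta^{-2}(m\sqrt{\log d}+\log d)$.*

**Theorem 4.5.** *Let $d\ge64$ and $\theta\le\frac13\min\{\alpha,\sqrt{\kappa-1}\}$. If*
$$T\le c\,\theta^{-2}\big(m\sqrt{\log(ed/m)}+\log d\big),$$
*then every procedure fails with probability at least $3/8$ on some model in $\mathcal M(d,m,\theta)$ with $\Psi=\mathrm I$.*

The proofs are in the supplementary material below.

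**Remark 4.6** (Sample Complexity)**.** Fix $\epsilon>0$. For $m\le d^{1-\epsilon}$, and $d,\theta$ as in Theorem 4.5, the minimax trajectory length has order
$$\frac{m\sqrt{\log d}+\log d}{\theta^2}.$$
Unknown correlation between clusters therefore costs only a constant factor. For comparison, two halves of a cluster can be joined by coefficients of size $2\theta/m$. An entrywise error bound of order $\sqrt{\log d/T}$ resolves these only when $T\gtrsim m^2\theta^{-2}\log d$.

**Remark 4.7** (Comparison with the Inradius Condition)**.** Let the largest cluster have size $m$. Condition (4.2) of [9] implies $\xi+2\rho<r_0r_1\gamma$. Here $\xi$ is the largest absolute cross-cluster covariance, and (3.2) gives $\gamma\le\kappa$ and $\rho\ge16\kappa^{-1}\sqrt{6\log d/T}$. The factor $r_0r_1$ is the smallest product of the inradii associated with a cluster's lag-zero and lag-one covariance matrices.

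The symmetric convex hull of the columns of an $m\times m$ matrix $G$ has inradius at most $\|G\|_2/\sqrt m$. For invertible $G$, this follows by measuring its width in the direction $G^{-\top}\mathbf 1$. Hence $r_0r_1\le\kappa^2/m$, and the condition forces
$$\xi<\kappa^3/m\qquad\text{and}\qquad T\gtrsim m^2\log d.$$

Our theorems drop the first requirement and give a stronger conclusion. At fixed $\theta$, they also make the dependence on $m$ linear, up to logarithms in Theorem 4.3. That bound improves on $m^2\log d$ once $m$ exceeds a power of $\log d$. The hypotheses are not nested, since [9] needs neither connected clusters nor a lower bound on $\Psi$.

**Remark 4.8** (Correlation across Clusters)**.** Let $A=\mathrm I_k\otimes\alpha\Pi$, where $\Pi$ is the cyclic shift on $m$ coordinates. Let $\Psi=(1-\alpha^2)\,\Gamma\otimes\mathrm I_m$ for a well-conditioned correlation matrix $\Gamma$. Then $\Sigma=\Gamma\otimes\mathrm I_m$, and our theorems apply with $\theta=\alpha$. Here $r_0r_1\gamma=\alpha^2/m$, so the condition of [9] fails for every $T$ once an off-diagonal entry of $\Gamma$ reaches $\alpha^2/m$.

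**Remark 4.9** (Tuning)**.** Neither procedure uses $k$, and neither needs the true signal strength. The class grows as $\theta$ decreases, so Algorithm 1 can use the smallest $\theta$ allowed by (4.1). Estimator (3.3) can use the left endpoint of (4.2).

## 5 CONCLUSIONS

For stable, well-conditioned Gaussian VAR models with a known bound $m$ on cluster size, $m/\theta^2$ observations suffice for exact clustering in polynomial time, up to logarithmic factors. This holds even when the clusters receive correlated noise. For small $\theta$ and $m\le d^{1-\epsilon}$, we determined the minimax length up to constants. The results are theoretical: we have not optimized the constants or run experiments. Whether a polynomial-time method attains the exact minimax order remains open.

# Supplementary Material

## A AUXILIARY RESULTS

We use the following published results.

- **Tree packing** [15, 20]. A $2j$-edge-connected multigraph has $j$ edge-disjoint spanning trees. By scaling and taking limits, nonnegative edge weights that give every cut weight at least 2 dominate, coordinatewise, a convex combination of spanning trees.
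- **Cut counting** [12]. Suppose a weighted graph on $p$ vertices has minimum cut $\omega>0$. For each integer $j\ge1$, at most $p^{2j}$ cuts have weight at most $j\omega$.
- **Lipschitz extension** [13]. A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
- **Gaussian matrices** [4]. For an $n\times p$ standard Gaussian matrix with $p\le n$, each of the bounds $\sigma_{\min}\ge\sqrt n-\sqrt p-s$ and $\sigma_{\max}\le\sqrt n+\sqrt p+s$ fails with probability at most $e^{-s^2/2}$.

**Lemma A.1.** *The joint law of separated stretches is within total variation distance $1/(2d)$ of the product of their laws.*

*Proof.* Consider $j$ stretches and one gap, of length $h$. By the Markov property, making the stretches before the gap independent of those after it costs the distance between the law of $(X_t,X_{t+h})$ and the product of its marginals.

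The canonical correlations $s_i$ of this pair are the singular values of $\Sigma^{-1/2}A^h\Sigma^{1/2}$. Thus $s_i\le\kappa\alpha^h\le1/(2jd^2)$. The mutual information is $-\frac12\sum_i\log(1-s_i^2)\le\sum_is_i^2$. Pinsker's inequality bounds the cost by $\sqrt d/(2jd^2)$. Sum over the gaps. ∎

From now on we treat separated stretches as independent. It then suffices to bound failure probabilities by $1/(2d)$.

**Lemma A.2.** *Assume (3.1)–(3.2), in any dimension, and let $x>0$.*

*(a) A real $\eta$-Lipschitz function of one or two independent stretches has variance at most $C\eta^2$. With probability at least $1-2e^{-x}$, it is within $C\eta\sqrt x$ of its mean.*

*(b) Let $W_t=(X_t,X_{t+1},X_{t+2})$, and fix a matrix $H$. With probability at least $1-2e^{-x}$, the average of $W_t^\top HW_t$ over $n$ fixed distinct times is within*
$$C\big(\|H\|_F\sqrt{x/n}+\|H\|_2\,x/n\big)$$
*of its mean.*

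*Proof.* The lag-$h$ covariance has norm at most $\kappa\alpha^{|h|}$. The covariance of a stacked stretch therefore has norm at most $\kappa(1+\alpha)/(1-\alpha)$, and that of the stacked $W_t$ has at most three times this norm. Part (a) follows from the Gaussian Poincaré and concentration inequalities. Part (b) is the Hanson–Wright inequality [21] for the matrix $\mathrm I_n\otimes H/n$. ∎

## B PROOF OF THEOREM 4.3

Put $\Lambda=\log(d/\theta)$. The numbers $L,q,R$ and the separation gap are all at most $C\Lambda$. The algorithm therefore uses at most $Cn\Lambda^3\le Cm\theta^{-2}L^2\Lambda^4$ time steps, which (4.1) provides. Every regression has at most $(L+1)(q+2)m\le n/4$ regressors when $C_0$ is large.

### B.1 Accuracy of the Statistics

**Lemma B.1.** *Fix $I\ne\emptyset$, $J$ and $V$ with $|V|\le n/4$. With probability at least $1-4d^2e^{-n\tau/(80\kappa^2)}$,*
$$\tfrac12b(I,J\mid V)-2\tau(|I|+|J|)\le\hat b(I,J\mid V)\le2b(I,J\mid V).\tag{B.1}$$

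*Proof.* The population residual of $Y_I$ on $X_V$ is Gaussian, independent of $X_V$, and has covariance at most $\kappa\mathrm I$. Except with probability $2e^{-n/32}$, both design Gram matrices are at least $n\mathrm I/(16\kappa)$. Condition on such designs.

Write $\hat M^a_{*J}=H+N_a$, where $\|H\|_F^2=b$. The $N_a$ are independent centered Gaussian arrays with covariance at most $v\mathrm I$, where $v=16\kappa^2/n$. Put $x=\tau/(5v)$. Except with probability $(2d^2+4)e^{-x}$, every entry of $N_1$ is at most $\sqrt{2vx}$ in absolute value, and
$$|\langle H,N_1\rangle|\le\|H\|_F\sqrt{2vx},\qquad|\langle H+N_1,N_2\rangle|\le\|H+N_1\|_F\sqrt{2vx}.$$
On this event,
$$|\langle H+N_1,H+N_2\rangle-b|\le2\sqrt{2vxb}+2vx\sqrt{|I||J|}\le b/2+\tau(|I|+|J|).$$
This implies (B.1). Since $x\le n/32$, the probability bound follows. ∎

The sets used with each batch are determined before that batch is read. There are at most $R(q+1)d^2(L+1)^2$ statistics. For large $C_0$, all of them satisfy (B.1) except with probability $1/(4d)$. In B.2–B.5 we study one round in which they do.

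### B.2 Counting Errors

Call an edge or pair *false* if it joins different clusters. Suppose the current forest has $f$ false edges and $d-k-h$ other edges. Then $h\ge0$. Define its *defect* as $D=f+h$. If $D=0$, the trees span exactly the clusters.

We use three further terms.

- A cell is *pure* if it lies inside one cluster.
- A *piece* is a pure cell that has level $L$ or an impure parent. The pieces partition $[d]$. Let $N_{\mathcal C}$ be the number of pieces in the cluster $\mathcal C$.
- A cluster is *settled* if it is the vertex set of a tree. It is then a level-$L$ cell, and $N_{\mathcal C}=1$.

**Lemma B.2.** *Each level has at most $2D$ impure cells, and $\sum_{\mathcal C\text{ unsettled}}N_{\mathcal C}\le7LD$.*

*Proof.* The tree paths between consecutive vertices in preorder use each edge at most twice in total. Hence the cluster changes at most $2f$ times along the lists. Each level thus has at most $2f$ impure cells, and there are at most $4fL$ pieces below level $L$.

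Deleting the false edges leaves $k+h$ trees, of which at most $2h$ are proper subsets of clusters. So at most $f+2h$ trees of the forest are not settled clusters. Their lists contain at most $3f+2h$ maximal runs of vertices from a single cluster. A run has length at most $m\le2^L$, so it contains at most one level-$L$ cell. The total is at most $4fL+3f+2h\le7LD$. ∎

### B.3 The Selected Regressors

**Lemma B.3.** *For every cluster $\mathcal C$ and every level $\ell$,*
$$\sum_{I\subseteq\mathcal C\text{ of level }\ell}\|M(I,V_I)-A_{I*}\|_F^2\le10\kappa^4\tau mN_{\mathcal C}.$$
*The sum is zero if $\mathcal C$ is settled.*

*Proof.* If $\mathcal C$ is settled, then $V_I\supseteq U_{\mathcal C}\supseteq\mathcal C$, so $M(I,V_I)=A_{I*}$.

In general, fix a piece $P\subseteq\mathcal C$ with current regressor set $U$. Put
$$E=A_{P*}-M(P,U),\qquad e(U)=\|E\Sigma^{1/2}\|_F^2,\qquad G=E\Sigma,\qquad g(J)=\|G_{*J}\|_F^2.$$
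The value $e(U)$ is the minimum of $\|(A_{P*}-M)\Sigma^{1/2}\|_F^2$ over matrices $M$ supported on the columns $U$. The normal equations give $G_{*U}=0$. We record three facts.

First, $E$ is supported on $\mathcal C\cup U$, so
$$e(U)=\langle E,G\rangle\le\|E\|_F\sqrt{g(\mathcal C)}\le\sqrt{\kappa\,e(U)\,g(\mathcal C)}.$$
Thus $g(\mathcal C)\ge e(U)/\kappa$.

Second, adding $G_{*W}/\kappa$ to the columns $W$ of $M(P,U)$ shows that $e(U\cup W)\le e(U)-g(W)/\kappa$.

Third, the partial regression formula gives
$$M(P,U\cup J)_{*,J\setminus U}=G_{*,J\setminus U}\,\mathrm{Cov}(X_{J\setminus U}\mid X_U)^{-1}.$$
The conditional covariance has eigenvalues in $[\kappa^{-1},\kappa]$. Hence $b(P,J\setminus U\mid U\cup J)$ lies between $\kappa^{-2}g(J)$ and $\kappa^2g(J)$.

The pieces of $\mathcal C$ form an admissible family in Step 1. By (B.1), the union $W$ of the chosen family therefore satisfies
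$$2\kappa^2g(W)\ge\frac{g(\mathcal C)}{2\kappa^2}-2\tau(N_{\mathcal C}|P|+m).$$
Together with the first two facts, this gives
$$e(U\cup W)\le\Big(1-\frac1{4\kappa^6}\Big)e(U)+\frac{\tau}{\kappa^3}(N_{\mathcal C}|P|+m).$$
Initially $e(U)\le\kappa m$. After $q$ steps, $e(U_P)\le5\kappa^3\tau(N_{\mathcal C}|P|+m)$. The sum over the pieces of $\mathcal C$ is at most $10\kappa^3\tau mN_{\mathcal C}$.

Every pure cell $I$ is a piece $P$ or a descendant of one, so $V_I\supseteq U_P$. Excess risk is additive over rows and cannot increase when regressors are added. Using $\Sigma\succeq\kappa^{-1}\mathrm I$ completes the proof. ∎

### B.4 Feasible Points Have Little False Mass

**Lemma B.4.** *Every feasible point of the linear program puts total mass at most $D/10$ on false pairs.*

*Proof.* Level-zero cells are pure. By (iii) and Lemma B.2, the variables $x^\ell_{ij}$ for which $i$ or $j$ lies in an impure level-$\ell$ cell have total mass at most $1024LD\tau m/\theta^2$.

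Each remaining false pair lies in some $I\times J$, where $I$ and $J$ are pure cells in different clusters. Since $A_{IJ}=0$, (B.1) gives
$$\hat c(I,J)\le2\|(M(I,V_I)-A_{I*})_{*J}\|_F^2.$$
By (ii) and Lemmas B.2 and B.3, these pairs have total mass at most
$$\frac{64}{\theta^2}(L+1)\cdot10\kappa^4\tau m\cdot7LD.$$
The two bounds sum to at most $9984\,\kappa^4L^2\tau mD/\theta^2\le D/10$. ∎

### B.5 The Optimum Is Large

**Lemma B.5.** *The optimal value of the linear program is at least $d-k-D/10$.*

*Proof.* We build a feasible point on each cluster $\mathcal C$ separately. Write $N=N_{\mathcal C}$. Call a pair $(I,J)$ of cells of equal level inside $\mathcal C$ *heavy* if $\|A_{IJ}\|_F^2\ge16\tau(|I|+|J|)$, and *light* otherwise. Its *weight* is $\|A_{IJ}\|_F^2$.

There are at most $m/2^\ell+N$ level-$\ell$ cells inside $\mathcal C$. Indeed, those shorter than $2^\ell$ end different lists, so they lie in different pieces. For any cell $I\subseteq\mathcal C$, the light pairs $(I,J)$ and $(J,I)$ therefore have total weight at most
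$$32\tau\sum_J(|I|+|J|)\le32\tau(2m+|I|N).\tag{B.2}$$

*Assigning weights to levels.* For $i\ne j$ in $\mathcal C$, find the lowest level $\ell$ at which their cells are pure and form a heavy pair. Set $z^\ell_{ij}=A_{ij}^2$ at that level and zero at the others. If there is no such level, discard $(i,j)$.

For a discarded pair, consider the lower of the levels of the pieces containing $i$ and $j$. At that level their cells form a light pair, and one of the cells is a piece. Summing (B.2) over the pieces bounds the discarded weight by $96\tau mN$.

*Trimming for (iii).* Weight assigned to a level $\ell\ge1$ lies in light pairs at level $\ell-1$. Apply (B.2) to the children of a level-$\ell$ cell $I\subseteq\mathcal C$ to get
$$z^\ell(I\times[d])+z^\ell([d]\times I)\le128\tau m+32\tau|I|N.$$
Decrease entries of $z$ until each left side is at most $128\tau m$. This removes at most $32L\tau mN$ in total. Impure cells carry no weight at their own level.

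*Trimming for (ii).* For a heavy pair, put $a=\|A_{IJ}\|_F^2$ and $\delta_{IJ}=\|(M(I,V_I)-A_{I*})_{*J}\|_F^2$. Then $b(I,J\mid V_I)\ge a/2-\delta_{IJ}$. By (B.1) and heaviness,
$$\hat c(I,J)\ge a/8-\delta_{IJ}/2.$$
Removing at most $4\delta_{IJ}$ thus ensures $z^\ell(I\times J)\le8\hat c(I,J)$. By Lemma B.3, these removals total at most $40(L+1)\kappa^4\tau mN$.

Now every nonnegative $x\le4z/\theta^2$ satisfies (ii) and (iii). The total weight lost is at most
$$\eta_{\mathcal C}=208\kappa^4L\tau mN_{\mathcal C}.$$

*Packing trees.* Put $w_{ij}=A_{ij}^2+A_{ji}^2$ and $w'_{ij}=\sum_\ell(z^\ell_{ij}+z^\ell_{ji})\le w_{ij}$. By tree packing, $4w/\theta^2$ dominates a convex combination $y^*$ of spanning trees of $\mathcal C$. The forest polytope is closed under decreasing coordinates toward zero, so it contains $y=\min\{y^*,4w'/\theta^2\}$. This vector has total mass at least $|\mathcal C|-1-4\eta_{\mathcal C}/\theta^2$.

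If $\mathcal C$ is settled, then $\eta_{\mathcal C}\le\theta^2/2$, so every cut of $w'$ has weight at least $\theta^2/2$. In this case, apply tree packing directly to $4w'/\theta^2$. This gives $y$ with the full mass $|\mathcal C|-1$.

In both cases, split $y$ into variables $x\le4z/\theta^2$. Combining the clusters gives a feasible point. By Lemma B.2, its value falls short of $d-k$ by at most
$$\frac4{\theta^2}\sum_{\mathcal C\text{ unsettled}}\eta_{\mathcal C}\le\frac{5824\,\kappa^4L^2\tau mD}{\theta^2}\le\frac D{10}.\qquad∎$$

### B.6 Completion of the Proof

A forest with $s$ edges, of which $f$ are false, has defect $(d-k-s)+2f$. Step 4 preserves edge marginals. By Lemmas B.4 and B.5, the next defect has conditional expectation at most $3D/10\le D/2$.

Let $D_r$ be the defect after $r$ rounds, and let $\mathcal E_r$ be the event that (B.1) holds throughout those rounds. Since $D_0\le d$, induction gives
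$$\mathbb E[D_R\mathbf 1_{\mathcal E_R}]\le d\,2^{-R}\le\frac1{4d}.$$
The defect is a nonnegative integer, and $\mathbb P(\mathcal E_R^c)\le1/(4d)$. Hence $\mathbb P(D_R\ne0)\le1/(2d)$. Lemma A.1 completes the proof. ∎

## C PROOF OF THEOREM 4.4

Here $n=\lfloor T/20\rfloor$. If $C_2$ is large and (4.2) holds, the five stretches fit in the trajectory, and $n\ge C_3m$ for the constant $C_3$ below.

### C.1 A Nearly Unbiased Lipschitz Estimator

**Lemma C.1.** *Let $n\ge C_3p$. There is a map $\Phi_p$ from pairs of $p$-dimensional sequences of length $2n+1$ to $\mathbb R^{p\times p}$, depending only on $n,p,\alpha,\kappa$, with the following properties.*

*(a) It is $C/\sqrt n$-Lipschitz, and $\|\Phi_p\|_2\le C$ everywhere.*

*(b) For two independent stretches of any $p$-dimensional model (3.1)–(3.2), $\|\mathbb E\Phi_p-A\|_F^2\le Cp/n$.*

*Proof.* **Step 1: a conditional regression.** Set
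$$K=\Psi^{-1}+A^\top\Psi^{-1}A,\qquad B_-=K^{-1}\Psi^{-1}A,\qquad B_+=K^{-1}A^\top\Psi^{-1}.$$
Complete the square in the joint density. Given the odd-indexed states, the even-indexed states are independent, with
$$X_{2t}\sim N(B_-X_{2t-1}+B_+X_{2t+1},\;K^{-1}).$$
Put $\Theta_0=[B_-\;B_+]$. We have $\kappa^{-1}\mathrm I\preceq K\preceq2\kappa\mathrm I$ and $\|\Theta_0\|_2\le2\kappa^2$.

**Step 2: $A$ is a holomorphic function of $\Theta_0$.** For complex $\Theta=[\Theta_-\;\Theta_+]$, define, wherever the inverses exist,
$$Q_\omega=(\mathrm I-e^{i\omega}\Theta_--e^{-i\omega}\Theta_+)^{-1},\qquad H_j=\frac1{2\pi}\int_0^{2\pi}e^{-ij\omega}Q_\omega\,d\omega,\qquad\varphi(\Theta)=H_1H_0^{-1}.$$
At $\Theta_0$, direct multiplication gives
$$Q_\omega=(\mathrm I-e^{i\omega}A)^{-1}\Psi(\mathrm I-e^{-i\omega}A^\top)^{-1}K.$$
Expanding both geometric series yields $H_0=\Sigma K$ and $H_1=A\Sigma K$. Thus $\varphi(\Theta_0)=A$. Moreover, $\sup_\omega\|Q_\omega\|_2$ and $\|H_0^{-1}\|_2$ are at most $\beta=2\kappa^2/(1-\alpha)^2$ at $\Theta_0$.

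Let $\mathcal O$ be the open set on which both quantities are less than $2\beta$. On this set $\varphi$ is holomorphic, and $\|\varphi\|_2\le4\beta^2$. The identity
$$U^{-1}-V^{-1}=U^{-1}(V-U)V^{-1}\tag{C.1}$$
shows that $\varphi$ is $C$-Lipschitz between any two points of $\mathcal O$. By Neumann series, $\mathcal O$ contains the spectral-norm ball of some radius $r=r(\alpha,\kappa)>0$ around every admissible $\Theta_0$.

**Step 3: the map.** Given the inputs $X,X'$, put $W_t=X_t+iX'_t$. Let $\mathbf D\in\mathbb C^{2p\times n}$ have columns $(W_{2t-1},W_{2t+1})$, and let $\mathbf Y\in\mathbb C^{p\times n}$ have columns $W_{2t}$. Write $\mathbf D^+=\mathbf D^*(\mathbf D\mathbf D^*)^{-1}$. Let $\mathcal G$ be the set of inputs for which
$$\frac n{4\kappa}\mathrm I\preceq\mathbf D\mathbf D^*\preceq5\kappa n\mathrm I,\qquad\|\mathbf Y\|_2\le11\kappa^3\sqrt n,\qquad\mathbf Y\mathbf D^+\in\mathcal O.\tag{C.2}$$

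On $\mathcal G$, (C.1) shows that $\mathbf D^+$ is $C/n$-Lipschitz, and $\|\mathbf D^+\|_2\le C/\sqrt n$. Hence $\operatorname{Re}\varphi(\mathbf Y\mathbf D^+)$ is $C/\sqrt n$-Lipschitz there. Extend this map to all inputs by Kirszbraun's theorem. Then project, in Frobenius norm, onto the convex set $\{M:\|M\|_2\le4\beta^2\}$. The projection leaves the values on $\mathcal G$ unchanged. The resulting map $\Phi_p$ satisfies (a).

**Step 4: the bias.** By Step 1, $\mathbf Y=\Theta_0\mathbf D+\mathbf E$, where $\mathbf E$ is independent of $\mathbf D$. The entries of $K^{1/2}\mathbf E$ are independent, with independent $N(0,1)$ real and imaginary parts. Let $\mathcal E$ be the event that the first condition in (C.2) holds, $\|\mathbf E\|_2\le6\sqrt{\kappa n}$, and $\|\mathbf E\mathbf D^+\|_2<r$. On $\mathcal E$, the input lies in $\mathcal G$.

We claim that $\mathbb P(\mathcal E^c)\le Ce^{-cn}$. We have $X_3=A^2X_1+(AZ_1+Z_2)$, and the last term has covariance at least $\kappa^{-1}\mathrm I$. So the covariance of $(X_1,X_3)$ has eigenvalues in $[1/(4\kappa),2\kappa]$. The process $(X,X')$ also satisfies (3.2).

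Apply Lemma A.2(b) to rank-one matrices over a $1/4$-net of the unit sphere in $\mathbb R^{4p}$, of size at most $9^{4p}$. For large $C_3$, the sample second-moment matrix of $(X_{2t-1},X_{2t+1},X'_{2t-1},X'_{2t+1})$ is within $1/(8\kappa)$ of its mean in spectral norm, except with probability $2e^{-cn}$. This gives the condition on $\mathbf D$.

The Gaussian matrix bound gives the condition on $\|\mathbf E\|_2$. Given $\mathbf D$, unitary invariance shows that $K^{1/2}\mathbf E\mathbf D^*(\mathbf D\mathbf D^*)^{-1/2}$ is a $p\times2p$ matrix with independent entries of the same complex Gaussian law. Hence $\|\mathbf E\mathbf D^+\|_2\le C(\sqrt p+s)/\sqrt n$, except with probability $2e^{-s^2/2}$. Taking $s$ to be a small multiple of $\sqrt n$, and $C_3$ large, proves the claim.

For $|\zeta|=1$, the substitution $\mathbf E\mapsto\zeta\mathbf E$ preserves both the joint law of $(\mathbf D,\mathbf E)$ and the event $\mathcal E$. On $\mathcal E$, the function $\zeta\mapsto\varphi(\Theta_0+\zeta\mathbf E\mathbf D^+)$ is holomorphic near the closed unit disc. The mean value property gives
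$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\varphi(\Theta_0+\mathbf E\mathbf D^+)\big]=\mathbb P(\mathcal E)\,A.$$
Therefore $\|\mathbb E\Phi_p-A\|_2\le Ce^{-cn}$, which implies (b). ∎

The coordinates of a true cluster form a VAR satisfying (3.2), whatever the correlation between clusters. Thus (b) applies to true clusters. For other sets of coordinates we use only (a).

### C.2 Counting Partitions

For a partition $\mathcal P$, let $\mathcal Q$ be its common refinement with $\mathcal P^*$. Define
$$v(\mathcal P)=\theta^{-2}\sum_{(i,j)\text{ separated by }\mathcal P}A_{ij}^2,\qquad\mu(\mathcal P)=|\mathcal Q|-|\mathcal P|,\qquad u=v+\mu.$$

The values $w(S)$, over blocks $S$ of $\mathcal Q$ that are proper subsets of clusters, sum to $2v\theta^2$. There are therefore at most $2v$ such blocks. At most $2\mu$ blocks of $\mathcal Q$ are proper subsets of blocks of $\mathcal P$. Every other block of $\mathcal Q$ belongs to both partitions. Consequently:

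- $|\mathcal P|-|\mathcal P^*|\le2v-\mu$;
- each of $\mathcal P$ and $\mathcal P^*$ has at most $2u$ blocks absent from the other;
- $u\ge1$ whenever $\mathcal P\ne\mathcal P^*$.

**Lemma C.2.** $\displaystyle\sum_{\mathcal P\ne\mathcal P^*}d^{-20u(\mathcal P)}\le4d^{-6}$.

*Proof.* By cut counting, the number of nonempty proper subsets $S$ of clusters with $j\le w(S)/\theta^2<j+1$ is at most $2\sum_{\mathcal C}|\mathcal C|^{2j+2}\le2d^{2j+2}$. Hence
$$\sum_Sd^{-10w(S)/\theta^2}\le\sum_{j\ge1}2d^{2-8j}\le3d^{-6}.$$
A refinement $\mathcal Q$ of $\mathcal P^*$ is determined by its blocks that are proper subsets of clusters. Therefore
$$\sum_{\mathcal Q}d^{-20v(\mathcal Q)}\le\prod_S\big(1+d^{-10w(S)/\theta^2}\big)\le\exp(3d^{-6}).$$
We have $v(\mathcal P)=v(\mathcal Q)$, and at most $d^{2\mu}$ partitions arise from $\mathcal Q$ by $\mu$ merges. The required sum is thus at most
$$\frac{\exp(3d^{-6})}{1-d^{-18}}-1\le4d^{-6}.\qquad∎$$

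### C.3 Comparing Scores

Fix an admissible $\mathcal P\ne\mathcal P^*$. Put
$$x=24u\log d,\qquad\varrho=\frac{m\sqrt{\log d}+\log d}{n}.$$
For $\mathcal P'\in\{\mathcal P,\mathcal P^*\}$ and $a=1,2$, let $E_a$ be $A-M^a_{\mathcal P'}$ with the rows in common blocks of $\mathcal P$ and $\mathcal P^*$ set to zero. On stretch 5, define
$$s(\mathcal P')=\frac1n\sum_t\big[Z_t^\top(E_1+E_2)X_t+X_t^\top E_1^\top E_2X_t\big].$$
The common rows and the terms $\|Z_t\|^2$ cancel, so
$$\hat{\mathcal L}(\mathcal P)-\hat{\mathcal L}(\mathcal P^*)=s(\mathcal P)-s(\mathcal P^*).$$

The matrices $E_1,E_2$ are independent, have a common mean $\bar E$, and satisfy $\|E_a\|_2\le C$. Different blocks use disjoint coordinates, so each $E_a$ is a $C/\sqrt n$-Lipschitz function of its two stretches. At most $2um^2$ of its entries are random, so Lemma A.2(a) gives $\mathbb E\|E_a-\bar E\|_F^2\le Cum^2/n$.

Except with probability $10e^{-x}$, all of the following hold:
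$$\begin{aligned}
\|E_a-\bar E\|_F&\le C\sqrt{(um^2+x)/n}\qquad(a=1,2),\\
|\langle E_1-\bar E,\bar E\Sigma\rangle|&\le C\|\bar E\|_F\sqrt{x/n},\\
|\langle E_1\Sigma,E_2-\bar E\rangle|&\le C\|E_1\|_F\sqrt{x/n},\\
|s(\mathcal P')-\langle E_1\Sigma,E_2\rangle|&\le C(\|E_1\|_F+\|E_2\|_F)\sqrt{x/n}+Cx/n.
\end{aligned}$$
The first three lines use Lemma A.2(a), conditioning on $E_1$ in the third. The last uses Lemma A.2(b), conditioning on both matrices and substituting $Z_t=X_{t+1}-AX_t$.

Add these bounds, and use $\|\bar E\|_F^2\le\kappa\|\bar E\Sigma^{1/2}\|_F^2$ together with the arithmetic–geometric mean inequality. This gives
$$\big|s(\mathcal P')-\|\bar E\Sigma^{1/2}\|_F^2\big|\le\tfrac12\|\bar E\Sigma^{1/2}\|_F^2+Cu\varrho.\tag{C.3}$$

For $\mathcal P'=\mathcal P$, the matrix $\bar E$ agrees with $A$ on every pair separated by $\mathcal P$, so $\|\bar E\|_F^2\ge v\theta^2$. For $\mathcal P'=\mathcal P^*$, Lemma C.1(b) gives $\|\bar E\|_F^2\le Cum/n\le Cu\varrho$.

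By (C.3) and (4.2), the objective in (3.3) at $\mathcal P$ exceeds its value at $\mathcal P^*$ by at least
$$\frac{v\theta^2}{2\kappa}-\lambda(2v-\mu)-Cu\varrho\;\ge\;u(\lambda-C\varrho)\;>\;0,$$
provided $C_2$ is large. Since $u\ge1$, Lemma C.2 bounds the probability that any comparison fails by
$$20\sum_{\mathcal P\ne\mathcal P^*}d^{-24u(\mathcal P)}\le80d^{-10}\le\frac1{2d}.$$
Lemma A.1 completes the proof. ∎

## D PROOF OF THEOREM 4.5

Take $\Psi=\mathrm I$, and divide the coordinates into sources $U_t$ and sinks $V_t$. Let the only nonzero part of $A$ be a matrix $B$ from sources to sinks. Then $A^2=0$ and $\Sigma=\mathrm I+AA^\top$, so (3.2) holds whenever $\|B\|_2\le3\theta$.

Reveal $U_0$ to the procedure, which can only help it. Apart from the uninformative $U_T$, the data are then $T$ independent pairs $(U_{t-1},V_t)$ with
$$U_{t-1}\sim N(0,\mathrm I),\qquad V_t\mid U_{t-1}\sim N(BU_{t-1},\mathrm I).$$

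**A second moment bound.** Fix a null matrix $B_0$ and $K\ge16$ zero submatrices of $B_0$, each of size $p\times p$, with disjoint row sets. Call these submatrices *slots*. Under the alternative, choose a uniform slot and place $\Delta=\theta p^{-1/2}O$ in it, where $O$ is a Haar-distributed orthogonal matrix. Thus $\|\Delta\|_F=\theta$.

The likelihood ratios $\mathcal R_\Delta$ against the null satisfy
$$\mathbb E_0[\mathcal R_\Delta\mathcal R_{\Delta'}]=\big(\mathbb E\exp(U^\top\Delta^\top\Delta'U)\big)^T.$$
For different slots, this equals 1. For the same slot, the symmetric part of $\Delta^\top\Delta'$ has at most $p$ nonzero eigenvalues, each at most $\theta^2/p\le1/9$ in absolute value. We have $-\frac12\log(1-2s)\le s+2s^2$ for $|s|\le1/9$. With $y=T\theta^2/p$, the expectation is therefore at most
$$\exp\big(y\operatorname{tr}(O^\top O')+y/2\big).$$

The moment $\mathbb E(\operatorname{tr}O)^j$ is the dimension of the space of orthogonally invariant tensors of order $j$. This space is spanned by the pairings of the $j$ indices [22]. The moments are thus bounded by those of a standard normal variable, so $\mathbb Ee^{y\operatorname{tr}O}\le e^{y^2/2}$. Also, $\operatorname{tr}O\le p$. Since $O^\top O'$ is again Haar, the mixture of alternatives satisfies
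$$\chi^2\le K^{-1}\exp\big(\min\{y^2/2,\;py\}+y/2\big).\tag{D.1}$$

Suppose the exponent is at most $\frac12\log K$. Then $\chi^2\le1/4$, and the total variation distance from the null is at most $1/4$. If every alternative has a different partition from the null, every procedure fails with probability at least $3/8$ on one of these models. We apply this twice.

**The term $\log d$.** Take $B_0=0$, $p=1$, and $K=\lfloor d/2\rfloor$ disjoint source–sink pairs as slots. The null consists of singletons. Each alternative has one cluster of size two, with cut weight $\theta^2$. The exponent in (D.1) is at most $\frac12\log K$ whenever $T\theta^2\le\frac13\log K$. This also proves the theorem for $m\le3$.

**The term $m\sqrt{\log(ed/m)}$.** For $m\ge4$, set
$$p=\big\lfloor\tfrac14\min\{m,d/16\}\big\rfloor,\qquad K=\lfloor d/(4p)\rfloor.$$
Then $p\ge m/128$ and $K\ge\max\{16,\lfloor d/m\rfloor\}$.

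Let $B_0$ have $2K$ diagonal blocks of size $p\times p$, each with $\theta$ on its diagonal and superdiagonal. Each block forms a path on $2p$ series, so all its cuts have weight at least $\theta^2$. Any remaining series are isolated. Slot $j$ runs from the sources of path $2j-1$ to the sinks of path $2j$.

An alternative joins two paths into a cluster of size $4p\le m$. Every cut of this cluster either splits a path or separates the two paths, so its weight is at least $\theta^2$. Also, $\|B_0+\Delta\|_2\le3\theta$. All these models therefore belong to $\mathcal M(d,m,\theta)$.

The exponent in (D.1) is at most $\frac12\log K$ whenever $T\theta^2\le\frac p2\sqrt{\log K}$. This threshold is at least $cm\sqrt{\log(ed/m)}$. Using whichever construction has the larger threshold proves the theorem. ∎
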